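# What experience cannot teach: The lifetime number of policy queries in Bayes-risk active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is unsure of its POMDP can ask an expert for the correct action whenever every action has a large Bayes risk. Doshi-Velez, Pineau and Roy proposed this rule and stated that it makes only finitely many queries. However, experience identifies a POMDP at best up to observational equivalence, and equivalent models can disagree about the hidden state. Only the expert can settle such disagreements. We ask how many queries they cause, and how many more the agent makes because it never explores.

We determine both growth rates for episodes that end at random times. Under every prior, the agent makes $O(\log\log T)$ queries in $T$ episodes, with probability arbitrarily close to one. If it acts randomly at the start of polylogarithmically many episodes, the bound falls to $O(\log\log\log T)$. Each rate is attained almost surely by a fixed POMDP with known rewards and one unknown parameter, so the agent need not stop asking. The main tool is a sensitivity theorem for filters that assumes no mixing: locally within an equivalence class, the belief after $L$ steps has Lipschitz constant polylogarithmic in $L$.

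## 1. Introduction

A Partially Observable Markov Decision Process (POMDP) describes an agent whose rewards depend on a state it cannot see. When the parameters are unknown and rewards are never reported, the agent has two sources of information: its own experience and the advice of an expert. Doshi-Velez, Pineau and Roy [1] combine them with a simple rule. The agent keeps a posterior over models and takes the action of least expected loss, unless that loss exceeds a threshold. In that case it makes a *policy query*.

Their Theorem 6.5 states that the agent makes finitely many queries in its lifetime. For continuous parameters, the argument is that nearby models have nearby value functions. This compares two models at the same *belief*. A query, however, concerns a *history*, and nearby models can draw very different beliefs from a long history.

One might expect experience to remove the difficulty, since long histories are rare and the agent has much data by the time it meets one. Two obstacles remain. First, the agent never acts in order to learn, so it may not collect the relevant data. Second, some parameters affect the belief without affecting the law of the observations.

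In this work we measure both obstacles. The worst-case growth in the number of queries over $T$ episodes is as follows.

| Agent | Rate | Upper bound, every prior | Lower bound |
|---|---|---|---|
| Bayes-risk rule | $\log\log T$ | Theorem 5.1(a) | Theorem 5.4 |
| Bayes-risk rule with sparse random exploration | $\log\log\log T$ | Theorem 5.1(b) | Theorem 5.3 |

The hardest entry is the second upper bound. It rests on Theorem 4.4, which shows that in every finite POMDP, parameters invisible to experience can move the belief only at a polylogarithmic rate. Sections 2 and 3 fix the setting, Section 4 proves this theorem, and Section 5 derives the query bounds.

## 2. The POMDP model

Let $S$, $A$ and $O$ be finite sets of states, actions and observations, with $n=|S|$. Fix a discount $\gamma\in[0,1)$ and a number $\rho\in(0,1)$. A model $m=(x,R)$ consists of rewards $R(s,a)\in[-1,1]$ and *dynamics* $x=(\alpha,(M_\sigma)_{\sigma\in A\times O})$. The row vector $\alpha$ is the initial distribution. The entry $M_{a,o}(s,s')$ is the probability that action $a$ in state $s$ leads to $s'$, produces $o$, and does not end the episode. We require

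$$\sum_{o,s'}M_{a,o}(s,s')\le1-\rho .$$

With the remaining probability the episode ends, the agent is told so, and a new episode starts from $\alpha$. Storing the last observation in the state puts any such kernel in the transition–observation form of [1]. The dynamics form a polytope $\mathcal X$, whose dimension we call $d$.

For a history $h=\sigma_1\cdots\sigma_L$ within an episode, put

$$M_h=M_{\sigma_1}\cdots M_{\sigma_L},\qquad F_x(h)=\alpha M_h\mathbf 1,\qquad b_x(h)=\frac{\alpha M_h}{F_x(h)}.$$

The history is *possible* if $F_x(h)>0$, and $b_x(h)$ is then the belief.

Let $Q_m(h,a)$ be the optimal discounted value of the rest of the episode when $a$ is taken after $h$. Then $|Q_m|\le W:=1/(1-\gamma)$. Coupling two models under a common policy gives the usual bound

$$|Q_m(h,a)-Q_{m'}(h,a)|\le W\|b_x(h)-b_{x'}(h)\|_1+C\|m-m'\|. \tag{1}$$

Throughout, $C$ denotes a constant that may change from line to line but never depends on $h$ or $T$. Logarithms are natural.

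Dynamics $x$ and $x'$ are *equivalent* if $F_x=F_{x'}$. The span of the vectors $(\alpha M_h,\alpha'M'_h)\in\mathbb R^{2n}$ stops growing by length $2n$. Hence equivalence holds exactly when $\Phi(x)=\Phi(x')$, where

$$\Phi(x)=(F_x(h))_{|h|\le2n}.$$

## 3. Policy queries

The true model is drawn once from a prior known to the agent. Rewards are not observed. Let $\mathcal F$ denote everything the agent has seen at the current step. The *loss* of action $a$ is $\max_{a'}Q_m(h,a')-Q_m(h,a)$, and its *Bayes risk* is its expected loss given $\mathcal F$. (The sign is opposite to that in [1].)

Fix $\xi>0$. If every action has risk greater than $\xi$, the agent queries the expert and executes the answer. Otherwise it executes an action of least risk. The expert returns an optimal action, chosen as a fixed measurable function of $(m,h)$. This is the rule of [1] with exact inference, exact planning and an error-free expert. Let $N_T$ be the number of queries in the first $T$ episodes.

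We also consider a *probing* agent. It has a fixed schedule of episodes, containing at least $(\log T)^6$ of the first $T$ for all large $T$. In a scheduled episode, the first $2n$ actions it executes are uniformly random. Its query rule is unchanged.

Call an agent *informed* if there are estimates $\hat\Phi_t$, computed from its data before episode $t$, such that almost surely

$$\|\hat\Phi_t-\Phi(x)\|\le(\log t)^{-2}\quad\text{for all large }t. \tag{2}$$

These estimates are used only in the analysis.

A probing agent is informed. Indeed, a scheduled episode begins with $h$ with probability $|A|^{-|h|}F_x(h)$ when $|h|\le2n$. By Hoeffding's inequality, the rescaled empirical frequencies violate (2) at time $t$ with probability at most $C\exp(-(\log t)^2/C)$, which is summable. By the same argument, every agent is informed if actions are known not to affect the dynamics.

## 4. Beliefs of equivalent models

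Conditioned on a history, the hidden state is an inhomogeneous Markov chain whose transition probabilities involve likelihoods of the remaining observations. The difficulty is that these likelihoods can be very sensitive to the parameters.

We first prove two lemmas about finite chains. We then change the state space so that, within an equivalence class, the likelihoods lie in a finite-dimensional space of functions of the parameters. The two lemmas turn this property into a bound on their logarithmic derivatives.

### 4.1. Variation of a process with few values

We use the following result of Steinberger [2] and Steinke, Vadhan and Wan [3], in the form given in [4, Corollary 2.4]. If $f:\{\pm1\}^L\to\{\pm1\}$ is computed by a read-once branching program of width $w\ge2$, then for uniform $\zeta$,

$$\sum_{t=1}^L\big|\mathbb E[f(\zeta)\zeta_t]\big|\le C_w\log^{w-2}(L+2). \tag{3}$$

In this subsection and the next, $S_0,\dots,S_L$ is a Markov chain with kernels $P_1,\dots,P_L$ and at most $\nu$ states at each time.

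**Lemma 4.1.** *Let $y_t=y(t,S_t)\in[-1,1]$. Let $\tau$ be the first time that $(t,S_t)$ enters a given set, or $L$ if it never does. Then*

$$\mathbb E\sum_{t<\tau}|y_{t+1}-y_t|\le\Lambda\Big(1+\mathbb E\sum_{t<\tau}\big|\mathbb E[y_{t+1}-y_t\mid S_t]\big|\Big),$$

*where $\Lambda=C_\nu\log^{\nu}(L+2)\ge1$.*

**Proof.** Suppose first that $y_t$ is a martingale, the starting state is fixed, and $\tau=L$. Let $\epsilon_t(i,i')=\operatorname{sgn}(y(t,i')-y(t-1,i))$, and let $\bar\epsilon_t(i)$ be its mean under $P_t(i,\cdot)$. The matrices

$$P_t^{\pm}(i,i')=P_t(i,i')\Big(1\pm\frac{\epsilon_t(i,i')-\bar\epsilon_t(i)}2\Big)$$

are stochastic and average to $P_t$. On input $\zeta$, run the kernels $P_t^{\zeta_t}$ and output a random sign with mean $y_L$. The correlation of the output with $\zeta_t$ is $\frac12\mathbb E|y_t-y_{t-1}|$. Sampling all transitions and outputs in advance expresses this procedure as a mixture of deterministic programs of the same width. So (3) bounds the expected variation.

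In general, add two absorbing states with values $\pm2$. At a stopping pair with value $y$, jump to these states with mean $y$. At any other pair, with value $y$ and expected increment $D$, jump to $-2\operatorname{sgn}D$ with probability

$$q=\frac{|D|}{|D|+2+y\operatorname{sgn}D}\le|D|,$$

and otherwise follow the original kernel. The result is a martingale on $\nu+2$ states. From any starting pair, its expected variation is at most $\Lambda_0=C_\nu\log^\nu(L+2)$.

Now run the original chain, and mark each step before $\tau$ with probability $q$, independently of its transition. An unmarked stretch, starting at time zero or just after a mark, can be coupled with an initial part of the modified chain. Its conditional expected variation is therefore at most $\Lambda_0$. A marked step contributes at most $2$, and the expected number of marks is at most $\mathbb E\sum_{t<\tau}|D|$. Take $\Lambda=\Lambda_0+2$. □

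### 4.2. Sensitivity of likelihoods

Write $[z^l]G$ for the coefficient of $z^l$ in a power series $G$. In the next lemma, the recursion alone would allow $[z]G$ to grow linearly in $L$.

**Lemma 4.2.** *Let $k\ge1$. Let $G_{t,i}$ and $U_{t,i,i'}$ be real power series with constant term $1$ such that*

$$G_{L,i}=1,\qquad G_{t-1,i}=\sum_{i'}P_t(i,i')\,U_{t,i,i'}\,G_{t,i'}. \tag{4}$$

*Suppose that all coefficients of each $U$ lie in $[-1,1]$, and that each $G$ satisfies*

$$|[z^l]G|\le\max_{0\le l'\le k}|[z^{l'}]G|\quad\text{for all }l. \tag{5}$$

*Then $|[z]G_{t,i}|\le(C_0k\Lambda)^{2k}$ for all $(t,i)$, where $C_0$ is an absolute constant.*

**Proof.** Put $\delta=1/(C_0k\Lambda)$, with $C_0$ large. All $O(\cdot)$ constants in this proof are absolute. We work in the Banach algebra $\mathcal A$ of series with finite norm $\|f\|=\sum_l|[z^l]f|$.

1. **Choosing a scale.** Let $K_l=\max_{t,i}|[z^l]G_{t,i}|$ and $e(l)=l(2k+1-l)$. Choose $j\in\{0,\dots,k\}$ to maximize $K_j\delta^{e(j)}$. If $j=0$, then $K_1\le\delta^{-2k}$ and we are done. We assume $j\ge1$ and derive a contradiction.

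   Put $r=\delta^{2k+1-2j}\le\delta$. For $l\le k$, the choice of $j$ gives $K_lr^l\le\delta^{(l-j)^2}K_jr^j$. Since $e$ increases on $[0,k]$, (5) gives $K_l\le K_j\delta^{e(j)-e(k)}$ for $l>k$, and hence $K_lr^l\le\delta^{(k-j)^2+l-k}K_jr^j$. In both cases,

   $$K_lr^l\le\delta^{|l-j|}K_jr^j.$$

   Consequently

   $$f_{t,i}(z):=\frac{G_{t,i}(rz)}{K_jr^j}=a_{t,i}z^j+O(\delta),\qquad U(rz)=1+O(\delta),$$

   where $a_{t,i}=[z^j]f_{t,i}\in[-1,1]$. Call $(t,i)$ *active* if $|a_{t,i}|\ge1/2$. Some pair has $|a_{t,i}|=1$, and no pair with $t=L$ is active.

2. **Replacing series by polynomials.** This step is a quantitative Weierstrass preparation. Let $\Pi f=\sum_{l>j}([z^l]f)z^{l-j}$. If $g=az^j+O(\delta)$ with $|a|\ge1/2$, then $u\mapsto\Pi(gu)$ is within $O(\delta)$ of $a$ times the identity on $z\mathcal A$. It is therefore invertible there, and

   $$\|u\|\le4\|\Pi(gu)\|\qquad(u\in z\mathcal A). \tag{6}$$

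   At an active pair, solve $\Pi(fu)=-\Pi f$ for $u\in z\mathcal A$, and put $E=1+u$ and $p=Ef$. At an inactive pair, put $E=1$ and let $p$ be the truncation of $f$ at degree $j$. In both cases $p$ is a polynomial of degree at most $j$, and

   $$p=f+O(\delta),\qquad E=1+O(\delta),\qquad E(0)=1.$$

3. **Bounding drift by variation.** Fix an active pair. Use primes for its random successor, and let $\pi$ be the probability that the successor is inactive. Define $u'\in z\mathcal A$ by $1+u'=E\,U(rz)/E'$, so that $\|u'\|=O(\delta)$. Rescaling (4) and multiplying by $E$ gives

   $$p=\mathbb E[(1+u')p']+O(\delta\pi).$$

   With $D=\mathbb E[p'-p]$ and $\bar u=\mathbb Eu'$, this reads

   $$D+p\bar u=\varrho,\qquad\|\varrho\|\le O(\delta)\big(\mathbb E\|p'-p\|+\pi\big).$$

   Since $D$ has degree at most $j$, we have $\Pi D=0$. Thus (6) gives $\|\bar u\|\le4\|\varrho\|$. As $\|p\|\le2$, it follows that

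   $$\|D\|\le O(\delta)\big(\mathbb E\|p'-p\|+\pi\big). \tag{7}$$

4. **Bounding variation by drift.** Start the chain at a pair with $|a_{t,i}|=1$, and stop it at the first inactive pair. Let $\mathsf V$ and $\mathsf D$ be the expected sums of $\|p'-p\|$ and $\|D\|$ before stopping. The expected sum of $\pi$ is $1$, so (7) gives

   $$\mathsf D\le O(\delta)(\mathsf V+1).$$

   Lemma 4.1, applied to each coefficient of $p/2$, gives

   $$\mathsf V\le\Lambda(2k+2+\mathsf D).$$

   For $C_0$ large, these two inequalities force $\mathsf D\le1/4$. The expected value of $[z^j]p$ at the stopping time is then within $1/4$ of its initial value. But its absolute value starts at $1-O(\delta)$ and always ends below $1/2$, a contradiction. □

### 4.3. Separating observable and unobservable parameters

A *chart* is a compact box of parameters $(\eta,\theta)$, together with an injective analytic map $x(\eta,\theta)\in\mathcal X$ on an open box containing it, such that:

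- $\Phi(x(\eta,\theta))$ does not depend on $\theta$;
- $\eta$ is a fixed list of coordinates of $\Phi(x(\eta,\theta))$;
- each entry of $x$ is identically zero or everywhere positive.

Either group of parameters may be empty. Thus $\eta$ can be estimated from experience, while $\theta$ moves within an equivalence class. All dynamics in a chart have the same possible histories.

**Lemma 4.3.** *Every semialgebraic set $Z\subseteq\mathcal X$ is the union of the images of countably many charts, each of dimension at most $d$, with the following additional data. There are $\nu\le2^n$ and analytic matrix functions $c$, $B_\sigma$, $X$, of sizes $1\times\nu$, $\nu\times\nu$, $\nu\times n$, such that:*

*(i) $X$ is row-stochastic, $\alpha=cX$, and $XM_\sigma=B_\sigma X$. Each entry of $c$ and $B_\sigma$ is identically zero or everywhere positive.*

*(ii) Let $v_i(g)=(B_g\mathbf 1)_i$, and let $v^{[l]}$ be its $l$th Taylor coefficient in one coordinate of $\theta$. Uniformly in $i$, the word $g$ and the point of the compact box,*

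$$|v^{[l]}|\le C^{l+1}\max_{0\le l'\le n}|v^{[l']}|.$$

**Proof.** First fix $x$, and consider the polyhedral cone

$$\mathcal K=\operatorname{span}\{\alpha M_h\}_h\cap\mathbb R^n_{\ge0}.$$

It contains $\alpha$ and is preserved by every $M_\sigma$. An extreme ray is determined by its support, so there are $\nu\le2^n$ of them. Let the rows of $X$ generate these rays, normalized to sum to one. Then nonnegative $c$ and $B_\sigma$ satisfying the identities in (i) exist.

Choose words $h_1,\dots,h_n$ of length less than $n$, with repetition allowed, such that the vectors $\alpha M_{h_s}$ span all the $\alpha M_h$. Write row $i$ of $X$ as $\sum_s\lambda_{is}\alpha M_{h_s}$. Since $B_g\mathbf 1=XM_g\mathbf 1$, we obtain

$$v_i(g)=\sum_{s=1}^n\lambda_{is}F_x(h_sg). \tag{8}$$

We now induct on $\dim Z$, using semialgebraic choice and stratification [5]. All the data above can be chosen as semialgebraic functions of $x$. Remove a semialgebraic set of smaller dimension so that, on what remains:

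- $Z$ is an analytic manifold on which $\Phi$ has locally constant rank;
- $\nu$ and the words $h_s$ are locally constant;
- $c$, $B_\sigma$, $X$ and $\lambda$ are analytic;
- the entries of $x$, $c$ and $B_\sigma$ have locally constant sign.

Near any remaining point, let $\eta$ be a maximal list of coordinates of $\Phi$ with independent differentials. Complete it to a coordinate system on an open box using entries $\theta$ of $x$. By constant rank, $\Phi$ does not depend on $\theta$, and hence neither does $F_x$. Countably many such boxes suffice.

In each box, consider the matrices $(\lambda_i,\partial\lambda_i,\dots,\partial^l\lambda_i)$, for all $i$, all $l\le n$, and each partial derivative $\partial$ in $\theta$. Remove the points where one of them has less than its maximal rank on the box. This is again a semialgebraic set of smaller dimension. Cover the rest by countably many compact boxes, and cover the removed sets by induction.

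It remains to prove (ii). Fix $i$ and $\partial$. On one of these compact boxes there is $j\le n$ such that $\lambda_i,\dots,\partial^{j-1}\lambda_i$ are everywhere independent, while $\partial^j\lambda_i$ is a combination of them with analytic coefficients. Differentiating this relation shows that all higher derivatives lie in the same span.

Cauchy's estimates give $\|\lambda_i^{[l]}\|\le C^{l+1}$, and the Gram determinant of the first $j$ Taylor coefficients is bounded below on the box. So $\lambda_i^{[l]}$ is a combination of $\lambda_i^{[0]},\dots,\lambda_i^{[j-1]}$ with coefficients bounded by $C^{l+1}$. The numbers $F_x(h_sg)$ in (8) do not depend on $\theta$, so the same linear relations hold for the Taylor coefficients of $v_i(g)$. □

### 4.4. Overall sensitivity bound

**Theorem 4.4.** *Let $\kappa=(2n+1)2^n$. Every semialgebraic set of dynamics is the union of the images of countably many charts, on each of which*

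$$\|b_{x(\eta,\theta)}(h)-b_{x(\eta',\theta')}(h)\|_1\le C(L+1)\|\eta-\eta'\|+C\log^\kappa(L+2)\,\|\theta-\theta'\|$$

*for every possible history $h$ of length $L$. The constant depends only on the chart.*

**Proof.** Take the charts of Lemma 4.3. Each nonzero entry of $\alpha M_h$ is a sum of products of $L+1$ positive functions with bounded logarithmic derivatives. This gives the bound in $\eta$.

Now fix a point of the box and a partial derivative $\partial$ in $\theta$. Let $g_t=\sigma_{t+1}\cdots\sigma_L$. On the pairs $(t,i)$ with $v_i(g_t)>0$, define a chain by

$$P_0(i)=\frac{c_iv_i(h)}{F_x(h)},\qquad P_t(i,i')=\frac{B_{\sigma_t}(i,i')\,v_{i'}(g_t)}{v_i(g_{t-1})}.$$

The law of $S_L$ is $cB_h/F_x(h)$, and multiplying this law by $X$ gives $b_x(h)$.

Shift the chosen coordinate of $\theta$ by $\beta z$. Let $G_{t,i}(z)$ be the ratio of the shifted value of $v_i(g_t)$ to its unshifted value. Define $U_{t,i,i'}(z)$ in the same way from $B_{\sigma_t}(i,i')$, taking $U=1$ for zero entries. Then (4) holds, with $P_t$ evaluated at the unshifted point.

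Choose the constant $\beta\in(0,1)$ small. Cauchy's estimates then put the coefficients of $U$ in $[-1,1]$. Lemma 4.3(ii) gives (5) with $k=n$, because we may arrange that $\beta^{l-n}C^{l+1}\le1$ for all $l>n$. Lemma 4.2 now yields

$$|\partial\log v_i(g_t)|\le C\Lambda^{2n}.$$

Hence every positive initial or transition probability of the chain has logarithmic derivative at most $C\Lambda^{2n}$ in absolute value.

Fix a final state $i$, and let $y_t=\mathbb P(S_L=i\mid S_t)$. Since the rows of $P_t$ sum to one for every parameter value,

$$\partial\,\mathbb P(S_L=i)=\mathbb E\big[y_0\,\partial\log P_0(S_0)\big]+\sum_{t=1}^L\mathbb E\big[(y_t-y_{t-1})\,\partial\log P_t(S_{t-1},S_t)\big].$$

The process $y_t$ is a martingale, so Lemma 4.1 bounds the absolute value of this expression by $C\Lambda^{2n+1}\le C\log^\kappa(L+2)$. Finally, $\partial X$ is bounded. Integrating within the box proves the theorem. □

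## 5. Policy query bounds

### 5.1. Upper bounds for every prior

**Theorem 5.1.** *Fix a prior, a threshold $\xi>0$ and $\delta>0$. There is an event $\mathcal G$ of probability at least $1-\delta$ such that the following hold as $T\to\infty$.*

*(a) With or without probing,*
$$\mathbb E[N_T\mathbf 1_{\mathcal G}]\le\frac{32Wd}{\xi}\log\log T+O(1).$$

*(b) If the agent is informed,*
$$\mathbb E[N_T\mathbf 1_{\mathcal G}]\le\frac{32W\kappa d}{\xi}\log\log\log T+O(1).$$

*(c) If the agent is informed and the prior is carried by a semialgebraic set of pairwise inequivalent dynamics, then $\mathbb E[N_T\mathbf 1_{\mathcal G}]=O(1)$. In this case the agent almost surely stops asking.*

**Proof.** We may assume $\xi<2W$, since otherwise there are no queries. Put $\varepsilon=\xi/32$. We build a predictor from the agent's data whose total loss at query times is small, and compare that loss with the Bayes risk.

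1. **A good event.** Cover $\mathcal X$, or the set in (c), by the charts of Theorem 4.4. Episode $t$ contains a history longer than $H_t=(2/\rho)\log t$ with probability at most $t^{-2}$. We can therefore choose finitely many charts, and then a large $T_0$, so that the following event $\mathcal E$ has probability at least $1-\delta\xi/(4W)$:
   - the true dynamics lie in a chosen chart;
   - for all $t\ge T_0$, histories in episode $t$ have length at most $H_t$;
   - in cases (b) and (c), the inequality in (2) holds for all $t\ge T_0$.

   Episodes before $T_0$ contribute at most $T_0/\rho$ queries in expectation. We ignore them below.

2. **A finite list of hypotheses.** Fix $T$. In case (a), a hypothesis consists of a chosen chart, a point $(\eta,\theta)$ on a grid of mesh $1/(CH_T)$, and a reward table on a grid of mesh $1/C$. There are $J\le CH_T^d$ hypotheses.

   In case (b), we discretize only the rewards and $\theta$, the latter with mesh $1/(C\log^\kappa(H_T+2))$. During episode $t$, each hypothesis obtains $\eta$ by projecting the relevant coordinates of $\hat\Phi_t$ onto its box. Now $J\le C\log^{\kappa d}(H_T+2)$.

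   In case (c), the charts have no $\theta$-coordinates, so the same construction gives $J\le C$.

   At a history $h$, hypothesis $i$ predicts the action values $q_i(a)\in[-W,W]$ of its current model, or zero if $h$ is impossible in that model. On $\mathcal E$, one fixed hypothesis is accurate to within $\varepsilon$ throughout episodes $T_0,\dots,T$. This follows from (1) and Theorem 4.4. The error from estimating $\eta$ is $O(H_t/\log^2t)$, which is small enough when $T_0$ is large.

3. **The predictor.** We use a multiplicative update of the kind in [6,7]. Start with weights $w_i=1$. At a query, predict an action $\hat a$ maximizing $\sum_iw_iq_i(a)$. After the answer $a^*$, set

   $$w_i\leftarrow w_i\Big(1+\frac{q_i(a^*)-q_i(\hat a)}{4W}\Big).$$

   The weights stay positive, and their sum does not increase. Let $\ell\in[0,2W]$ be the true loss of $\hat a$. On $\mathcal E$, the logarithm of the accurate hypothesis's weight increases by at least

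   $$\log\Big(1+\frac{\ell-2\varepsilon}{4W}\Big)\ge\frac{\ell}{8W}-\frac{\varepsilon}{W}=\frac{\ell-\xi/4}{8W}.$$

   No weight exceeds $J$. Hence, on $\mathcal E$, every initial segment of these queries satisfies

   $$\sum(\ell-\xi/4)\le8W\log J. \tag{9}$$

4. **Comparison with the Bayes risk.** Let $\tau$ be the first step at which $\mathbb P(\mathcal E^c\mid\mathcal F)>\xi/(4W)$, and put $\mathcal G=\{\tau=\infty\}$. This event does not depend on $T$, and Doob's maximal inequality gives $\mathbb P(\mathcal G)\ge1-\delta$.

   At a query every action has risk greater than $\xi$, so $\mathbb E[\ell\mid\mathcal F]>\xi$. If the query precedes $\tau$, then

   $$\mathbb E[\mathbf 1_{\mathcal E}(\ell-\xi/4)\mid\mathcal F]\ge\xi-2W\cdot\frac{\xi}{4W}-\frac\xi4=\frac\xi4 .$$

   Sum over the queries before $\tau$ in episodes $T_0,\dots,T$, and apply (9). Their expected number is at most $(32W/\xi)\log J$. The three bounds on $J$ give the three claims. □

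The proof also shows why the conclusion of [1] holds for Dirichlet priors with full support. If all entries of the $M_\sigma$ are bounded below, contraction in Hilbert's projective metric makes the belief Lipschitz in $x$ uniformly in $h$. The list of hypotheses then need not grow with $T$.

### 5.2. Histories that force a query

In both lower bounds, the actions are $+1$ and $-1$, and each step ends the episode with probability $1/2$. The rewards are known and lie in $\{-1,0,1\}$. The only unknown is a parameter $\theta$, uniform on $[1/2,3/4]$. The discount is arbitrary, and $0<\xi\le1/4$.

Call a history a *$(u,k)$-test* if action $-1$ has loss at least $1$ whenever $\theta\ge u+1/k$, and action $+1$ has loss at least $1$ whenever $\theta\le u-1/k$.

**Lemma 5.2.** *Suppose that, under the agent's actions, the conditional law of the next observation never depends on $\theta$. Suppose also that, for all $u\in[1/2,3/4]$ and integers $k\ge2$, each episode reaches a $(u,k)$-test with conditional probability at least $p_k>0$ given the past. Put $T_k=k\lceil k/p_k\rceil$. Then almost surely*

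$$N_{T_k}\ge\log_4k-O(1),$$

*where the constant may be random.*

**Proof.** The posterior after $q$ queries is the prior restricted to the values of $\theta$ consistent with the answers. Let $\mu_q$ be the prior mass of this set. There are two possible answers, so $\mathbb E[\mu_q/\mu_{q+1}\mid\mathcal F]\le2$ at the next query. By Markov's inequality, the probability that a $q$th query occurs and $\mu_q<4^{-q}$ is at most $2^{-q}$. Thus almost surely $\mu_q\ge Y4^{-q}$ for all queries that occur, with some random $Y>0$.

Suppose an episode starts with current mass $\mu>32/k$, and let $u$ be a posterior median. The posterior density is at most $4/\mu$, so $[u-1/k,u+1/k]$ has posterior mass below $1/4$. Each side of this interval then has mass above $1/4$. At a $(u,k)$-test, both actions therefore have risk above $1/4$, unless a query has already occurred in the episode. So the episode contains a query with probability at least $p_k$.

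Divide the first $T_k$ episodes into $k$ equal blocks. Except with probability $ke^{-k}$, every block that starts with $\mu>32/k$ contains a query. By the Borel–Cantelli lemma, for all large $k$, either $N_{T_k}\ge k$ or $Y4^{-N_{T_k}}\le32/k$. □

### 5.3. Queries that experience cannot remove

**Theorem 5.3.** *There is a POMDP with three states, two actions and two observations in which, with or without probing, almost surely*

$$\liminf_{T\to\infty}\frac{N_T}{\log\log\log T}\ge\frac1{\log4}.$$

**Proof.** The hidden state computes the tribes function [8]. The states are *live*, *idle* and *done*, and each episode starts in *live*. Observations are independent and uniform on $\{1,\#\}$.

- On $1$, *live* stays *live* with probability $\theta$ and otherwise becomes *idle*. The state *idle* does not change.
- On $\#$, *live* becomes *done* and *idle* becomes *live*.
- The state *done* is absorbing.

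Action $a$ pays $a$ in *done* and $-a$ elsewhere. Actions do not affect the dynamics, so if $b$ is the belief in *done*, the two action values differ by $2(2b-1)$.

Let $K=\lceil u^{-3k}\rceil\le8^k$. After the observations $(1^{3k}\#)^K$,

$$b=1-(1-\theta^{3k})^K.$$

If $\theta\ge u+1/k$, then $K\theta^{3k}\ge(1+1/k)^{3k}\ge8$, so $b>3/4$. If $\theta\le u-1/k$, then $b\le K\theta^{3k}\le2e^{-3}<1/4$. This history is therefore a $(u,k)$-test.

It occurs with probability at least $p_k=4^{-(3k+1)8^k}$, so $\log\log T_k=O(k)$. Apply Lemma 5.2 with the largest $k$ such that $T_k\le T$. □

All models in this example are equivalent, so no amount of experience would reduce the count.

### 5.4. Queries caused by not exploring

In the next example, $\theta$ can be identified from experience. However, the agent performs the relevant experiment only in cases where its outcome is independent of $\theta$.

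**Theorem 5.4.** *There is a finite POMDP in which the agent without probing almost surely satisfies*

$$\liminf_{T\to\infty}\frac{N_T}{\log\log T}\ge\frac1{4\log4},$$

*while the probing agent almost surely makes finitely many queries.*

**Proof.** We construct two weighted automata and place them in the hidden state.

1. **A checker and a counter.** Consider words of the form

   $$w=s_0\,1^{i_1}0^{j_1}\,s_1\cdots1^{i_L}0^{j_L}\,s_L,\qquad s_t\in\{+,-\},\quad i_t,j_t\ge0,\quad L\ge1.$$

   Call $w$ *valid* if $i_t=L-t+1$ and $j_t=t$ for all $t$. Define

   $$\Delta(w)=(j_1-1)^2+(i_L-1)^2+\sum_{t=1}^{L-1}\big[(i_t-i_{t+1}-1)^2+(j_{t+1}-j_t-1)^2\big],$$

   $$f^s_\theta(w)=\sum_{l:\,s_l=s}\ \prod_{t\le l}(\theta i_t)\prod_{t>l}\big((1-\theta)j_t\big).$$

   On words not of this form, put $\Delta=1$ and $f^\pm_\theta=0$. Then $\chi=1-2\Delta$ equals $1$ on valid words and is at most $-1$ on all others.

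   These functions are computed by finite weighted automata. The required form is a regular language. After expanding the squares, each nonconstant monomial of $\Delta$ counts ways of marking one or two letters in the same or adjacent blocks. For $f^s_\theta$, a path guesses $l$ and records $s_l$. It marks one $1$, with weight $\theta$, in each of the first $l$ blocks, and one $0$, with weight $1-\theta$, in each later block.

   On a valid word, the term with index $l$ in $f^{s_l}_\theta$ equals

   $$\frac{L!}{(L-l)!}\cdot\frac{L!}{l!}\,\theta^l(1-\theta)^{L-l}=L!\binom Ll\theta^l(1-\theta)^{L-l}. \tag{10}$$

   Hence $f^+_\theta(w)+f^-_\theta(w)=L!$ for every $\theta$.

2. **Making the automata probabilistic.** We use a standard scaling construction; compare [9]. Give each automaton a single initial state, and let an end marker $\#$ carry its final weights. For a small constant $c\in(0,1)$, follow an edge of weight $\omega$ with probability $c|\omega|$, and otherwise enter a sink. Keep track of the sign of the product of the weights.

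   After $w\#$, the checker then holds a value $r\in\{-1,0,1\}$ with mean $c^{|w|+1}\chi(w)$. With its own constant $c'$, the counter ends with label $s$ with probability $(c')^{|w|+1}f^s_\theta(w)$. Say that it *succeeds* if it ends with a label. Take $c'=c\,c_0/2$, where $c_0$ is an admissible constant for the counter for all $\theta$. The success probability is then at most $c^{|w|+1}/2$.

3. **The POMDP.** The environment emits independent uniform letters from $\{0,1,+,-,\#\}$ until the first $\#$. Both automata read them as part of the hidden state. In this phase actions have no effect and rewards are zero.

   After $\#$, action $+1$ means *inspect*: it pays $r$ and reveals only whether the counter succeeded. Action $-1$ pays zero and reveals nothing. After a successful inspection, the next action pays $1$ if its sign matches the hidden label and $-1$ otherwise. All remaining rewards are zero, and all remaining observations are constant.

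4. **What the agent does.** After $w\#$, the advantage of inspecting lies in

   $$c^{|w|+1}\big[\chi(w),\ \chi(w)+\tfrac12\big].$$

   In every model, inspecting is therefore strictly optimal for valid words and strictly suboptimal for all others. The agent inspects exactly the valid words. By (10), its observations carry no information about $\theta$.

5. **The tests.** Take the valid word with $L=k^2$, and with $s_l=+$ exactly when $l>uL$. By (10), after a successful inspection the belief in label $+$ is $\mathbb P(\mathrm{Bin}(L,\theta)>uL)$. By Chebyshev's inequality, this is at least $3/4$ when $\theta\ge u+1/k$ and at most $1/4$ when $\theta\le u-1/k$. So the history is a $(u,k)$-test.

   The word has length $(L+1)^2$, so we may take $p_k=e^{-Ck^4}$. Then $\log T_k=O(k^4)$, and Lemma 5.2 gives the lower bound.

Finally, on the invalid word ${+}1{+}$ the success probability is a positive constant times $\theta$. Distinct values of $\theta$ thus give inequivalent dynamics, and Theorem 5.1(c) applies to the probing agent. □

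## 6. Related work

The query rule and the finiteness claim are due to Doshi-Velez, Pineau and Roy [1]. Bounding queries by the information each one supplies goes back to query by committee [10]. Cohen, Hutter and Nanda [11] bound the sum of cubed query probabilities for a Bayesian imitator with a countable class of demonstrators. Sekhari et al. [12] bound queries in imitation learning through online regression. These results concern other query rules and do not determine a growth rate for continuous families of POMDPs. Our weight update adapts those of Syed and Schapire [6] and Joshi et al. [7].

Classical bounds on the sensitivity of a filter are uniform in time but assume mixing [13,14]. Without mixing, standard error bounds grow linearly with the history, as in [15]. The coin problem for branching programs [16,2–4] gives polylogarithmic sensitivity for a finite chain that is not conditioned on anything. This corresponds to observations that say nothing about the previous hidden state. Theorem 4.4 allows arbitrary observations. Some hypothesis such as equivalence is then necessary: in Theorem 5.4, the belief after a history $h$ changes by $1/2$ over a parameter interval of length $O(|h|^{-1/4})$, even though the probability of every prefix of $h$ is independent of the parameter. To our knowledge, Lemma 4.2, Theorem 4.4 and the two query rates are new.

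Invariant polyhedral cones have been used to represent hidden Markov models since Heller [17]. Intersecting a reachable subspace with the nonnegative orthant also appears in work on equivalent weighted automata [18]. Conditions of type (5) are known as Taylor domination; see [19].

## 7. Discussion and conclusion

A Bayes-risk agent in a finite POMDP can ask for help forever. In the worst case, the disagreements that experience cannot resolve cause order $\log\log\log T$ queries. An agent that never explores can make exponentially more, and a polylogarithmic number of probing episodes removes this excess.

The results concern the exact Bayesian agent rather than a particle approximation. The lower bounds use episodes of unbounded length, since a fixed cap leaves only finitely many histories to ask about. The upper bounds hold on events of arbitrarily high probability, with additive constants that depend on the prior and on that probability. Finally, the rates are tight in $T$, but we have not determined the best dependence on the number of states. Our exponent $\kappa$ is exponential in $n$ because the proof passes to the extreme rays of a cone, and we do not know whether it can be made polynomial.
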